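\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\fk}{\mathbf{f}_k}
\newcommand{\fa}{\hat f_{\mathrm{agg}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large \bf The saturation order of the combined density estimator with proportional bandwidths
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\normalsize

\begin{abstract}
The combined density estimator of \cite{cfgk} averages the data over the set where $M$ pilot estimators are all within $\epsilon$ of their values at a given point. We find its best worst-case rate of convergence, up to a logarithm, when the pilots are kernel estimators with a compactly supported Lipschitz kernel and small bandwidths in fixed ratios, and the tuning is deterministic. For an even non-negative kernel and two subsamples of equal size, the estimator attains the minimax exponent over H\"older classes of smoothness $\beta$ in $\R^d$ if and only if $\beta\le\min(2M,\beta_d)$, where $\beta_d=\min_{r\in\{1,2,\dots\}}(d/r+r-1)$ lies in $[2\sqrt d-1,2\sqrt d)$. In high dimension, aggregation can therefore raise the exponent of the mean squared error from about $4/d$ to about $4/\sqrt d$, and no further. We construct one infinitely differentiable density at which the lower bound holds, up to logarithms, for every $\epsilon$ and every bandwidth below $(\log n)^{-3}$.
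\end{abstract}

\section{Introduction}

A density estimator with an even non-negative kernel has mean squared error of order $n^{-4/(d+4)}$ at best, however smooth the density may be. This is slow even for moderate $d$. As a remedy, \cite{cfgk} proposed a non-linear way of combining estimators. With $k$ observations they build $M$ pilot estimators. With the other $l=n-k$ they estimate the mean of the density over the set where every pilot is within $\epsilon$ of its value at $x$. They bound the risk by that of the best pilot plus a remainder, and they prove consistency and a central limit theorem in which $k$ tends to infinity before $l$. In their simulations $k=l$, the pilots are five kernel estimators with bandwidths in fixed ratios, and the combination beats all five. Their motivation is that the problem would be one-dimensional if the level sets were known. They leave the cost of estimating these sets unquantified.

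We determine this cost for pilots of the same form, with a compactly supported Lipschitz kernel and a small deterministic bandwidth $h$. For an even non-negative kernel and $k=l$, the best worst-case risk over a H\"older class of smoothness $\beta$ is, up to a logarithm,
\begin{equation}\label{main}
n^{-2b/(2b+d)},\qquad b=\min(\beta,2M,\beta_d),\qquad
\beta_d=\min_{r\in\{1,2,\dots\}}\Big(\frac dr+r-1\Big).
\end{equation}
Informally, two effects compete.
\begin{itemize}
\item[1)] If all the pilots nearly agree at two points, so does every linear combination of them. One such combination has bias of order $h^{2M}$. The estimator therefore reduces the bias without ever forming that combination, and $\epsilon=h^b$ is a sensible threshold for any $b\le 2M$.
\item[2)] In a suitable basis, the vector of pilots ranges over a box with sides $1,h^2,h^4,\dots$ At resolution $h^b$ this box has $h^{-b-(b-2)_+-(b-4)_+-\cdots}$ cells, and the second subsample must estimate a value in each of them. It can afford $h^{-d}$ cells. The two numbers coincide at $b=\beta_d$.
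\end{itemize}
Our main result is the lower bound, which shows that this conflict cannot be avoided by any balance between $h$ and $\epsilon$, even one chosen with knowledge of the density. We also treat signed kernels and pilot samples much larger than $l$.

Combining estimators through the agreement of their outputs goes back to \cite{moj} in classification and to \cite{biau} in regression. Under a Lipschitz assumption, the latter authors bound the risk by that of the best pilot plus $O(l^{-2/(M+2)})$, and \cite{has} extends this bound to smooth weights. Bounds of this form cannot give a rate faster than that of the best pilot. We know of no earlier rate for the risk of the density estimator of \cite{cfgk}.

Cancelling bias by a linear combination of bandwidths is due to \cite{ss}, and \cite{ts} give a non-negative multiplicative version. Data-driven linear combinations are studied by \cite{rt} and \cite{clr}. Our upper bound joins this cancellation to the usual covering argument for local averages (see Chapter 5 of \cite{gkkw}, and \cite{biau}). One step of the lower bound adapts Le Cam's two-point method.

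Section \ref{notat} fixes the notation. Section \ref{comb} states the two bounds and their consequences. Section \ref{example} describes the density behind the lower bound and the three obstructions that it presents. All proofs are in the Appendix.

\section{Notation}\label{notat}

We write $\mu$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm of $\R^d$, and $\Ball(x,r)$ for its open balls. On $\R^M$ we use the maximum norm $|\cdot|$, and $\one$ is a vector of ones. The class $\Sigma(\beta,L)$ consists of the densities on $\R^d$ that vanish outside $\Ball(0,L)$ and have partial derivatives up to order $s=\lceil\beta\rceil-1$ bounded by $L$, those of order $s$ being $(\beta-s)$-H\"older with constant $L$.

For a compactly supported kernel $K$ with $\int K=1$, put
$$P_i(z)=\frac1{i!}\int(-u\cdot z)^iK(u)\,du,\qquad z\in\R^d,$$
and let $0=e_0<e_1<e_2<\cdots$ be the indices $i$ for which $P_i\not\equiv0$. There are infinitely many, because otherwise the Fourier transform of $K$ would be a non-zero polynomial vanishing at infinity. The number $e_1$ is the order of $K$. If $K$ is even and non-negative, then $e_j=2j$. We set
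$$s_r=e_0+\dots+e_{r-1},\qquad \phi(b)=\sum_{j\ge0}(b-e_j)_+ .$$
The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $k$, $h$ or $\epsilon$.

\section{The combined estimator}\label{comb}

Let $X_1,\dots,X_n$ and $X$ be independent with density $f$ and law $P_X$. Let $\mathcal D_k=\{X_1,\dots,X_k\}$ and $l=n-k$. Given pilots $\fk=(f_1,\dots,f_M)$ built from $\mathcal D_k$, the estimator of \cite{cfgk} is
$$\fa(x)=\frac{\sum_{j=1}^l\ind_{B(\epsilon,x)}(X_{k+j})}{l\,\mu(B(\epsilon,x))},\qquad
B(\epsilon,x)=\{y\in\R^d:|\fk(y)-\fk(x)|<\epsilon\}.$$
It equals $0$ when $\mu(B(\epsilon,x))=\infty$.

\subsection{Assumptions}

The following hold throughout.
\begin{itemize}
\item[A1] The kernel $K:\R^d\to\R$ is Lipschitz, vanishes outside $\Ball(0,1)$, and has integral $1$.
\item[A2] The integer $M$ and the numbers $0<a_1<\dots<a_M\le1$ are fixed, and
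$$f_m(x)=\frac1{k(a_mh)^d}\sum_{i=1}^kK\Big(\frac{x-X_i}{a_mh}\Big).$$
The parameters $h\in(0,1]$ and $\epsilon>0$ are not random.
\item[A3] $l=\lceil k^\theta\rceil$ for a fixed $\theta\in(0,1]$.
\end{itemize}
The Epanechnikov kernel satisfies A1, and $\theta=1$ means $k=l$. We study the risk
$$R(f,h,\epsilon)=\E|\fa(X)-f(X)|^2 .$$
Let $b_\theta$ be the positive solution of
\begin{equation}\label{btheta}
2b+\phi(b)=\theta(2b+d).
\end{equation}
It is unique because $\phi(b)+2(1-\theta)b$ increases strictly from $0$ to $\infty$, and $b_\theta\le d$ because $\phi(b)\ge b$. We call
$$b^*=\min(e_M,b_\theta)$$
the \emph{saturation order}.

\subsection{An upper bound}

\begin{theo}\label{upper}
Let $\beta,L>0$ and $b=\min(\beta,b^*)$. Take $h=(\log k/k)^{1/(2b+d)}$ and $\epsilon=h^b$. Then, for $k$ large enough,
$$\sup_{f\in\Sigma(\beta,L)}R(f,h,\epsilon)\le C\Big(\frac{\log k}k\Big)^{2b/(2b+d)}.$$
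If $b<b_\theta$, the factor $\log k$ can be removed from both $h$ and the bound.
\end{theo}

No condition on the level sets of $f$ is needed.

\subsection{A lower bound}

The next theorem shows that smoothness beyond $b^*$ does not improve the exponent. Its densities do not depend on $h$ or $\epsilon$.

\begin{theo}\label{lower}
\begin{itemize}
\item[(a)] There is a compactly supported $C^\infty$ density $g$, depending only on $K$, such that $P_X(g=a)=0$ for every $a$ when $X$ has density $g$, and for $k$ large enough
$$\inf_{h\le(\log k)^{-3}}\ \inf_{\epsilon>0}R(g,h,\epsilon)\ge c\,k^{-2b^*/(2b^*+d)}(\log k)^{-6d}.$$
\item[(b)] There are $h_0>0$ and densities $g_k$ such that, for $k$ large enough,
$$\inf_{h\le h_0}\ \inf_{\epsilon>0}R(g_k,h,\epsilon)\ge c\,k^{-2b^*/(2b^*+d)}.$$
For every $\beta>0$ there is an $L$ such that all the $g_k$ belong to $\Sigma(\beta,L)$.
\end{itemize}
\end{theo}

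In particular, $g$ satisfies condition K1 of \cite{cfgk}.

\subsection{Consequences}

We use the classical minimax bound: for $L$ large enough, every estimator $\hat f$ based on $n$ observations satisfies
\begin{equation}\label{minimax}
\sup_{f\in\Sigma(\beta,L)}\E|\hat f(X)-f(X)|^2\ge c\,n^{-2\beta/(2\beta+d)}.
\end{equation}
See Chapter 2 of \cite{tsy} for the method. The usual hypercube of densities is bounded below on the cube where its members differ, so integrating the error against $f$ changes only the constant.

\begin{cor}\label{rate}
Let $\beta>0$ and $b=\min(\beta,b^*)$. For $L$ large enough and then $n$ large enough,
$$c\,n^{-2b/(2b+d)}\le\inf_{h\le h_0,\ \epsilon>0}\ \sup_{f\in\Sigma(\beta,L)}R(f,h,\epsilon)\le C\Big(\frac{\log n}n\Big)^{2b/(2b+d)}.$$
If $K$ is even and non-negative and $k=l$, then $b^*=\min(2M,\beta_d)$, with $\beta_d$ as in \eqref{main}, and $2\sqrt d-1\le\beta_d<2\sqrt d$.
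\end{cor}

Table \ref{tab} gives some values.

\begin{table}[h]
\caption{Exponents $\alpha$ in the rate $n^{-\alpha}$ for an even non-negative kernel, $k=l$, $2M\ge\beta_d$ and $\beta\ge\max(2,\beta_d)$.}
\label{tab}
\small
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|c|c|}
\hline
$d$&1&2&3&4&6&9&16&100\\
\hline
$\beta_d$&1&2&5/2&3&4&5&7&19\\
Pilots needed&1&1&2&2&2&3&4&10\\
Combined estimator&2/3&2/3&5/8&3/5&4/7&10/19&7/15&19/69\\
One kernel estimator&4/5&2/3&4/7&1/2&2/5&4/13&1/5&1/26\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{rem}
Let $K$ be even and non-negative and $k=l$. By \eqref{coef} below, a fixed linear combination of the pilots attains $n^{-4M/(4M+d)}$ on $\Sigma(2M,L)$. Since $\phi(2M)=M(M+1)$, the combined estimator has the same exponent if and only if $d\ge M(M+1)$. In lower dimensions it loses a power of $n$.
\end{rem}

If the level sets were known, that is, if $M=1$ and $f_1=f$, the bias would be at most $\epsilon$, and \eqref{cell} below would bound the variance by $C/(l\epsilon)$. This gives the dimension-free rate $l^{-2/3}$. The next corollary says how large the pilot sample must be to recover it.

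\begin{cor}\label{onedim}
Let $\beta\ge e_1$. The rate in Corollary \ref{rate} is $l^{-2/3}$, up to a logarithm, if $\theta\le3e_1/(2e_1+d)$. Otherwise it is slower by a power of $l$, for every $M$. For a second-order kernel the condition is $\theta\le 6/(d+4)$, that is, $k$ of order at least $l^{(d+4)/6}$.
\end{cor}

\section{The density used for the lower bound}\label{example}

Choose a basis $\zeta_1,\dots,\zeta_d$ of $\R^d$ such that
\begin{equation}\label{generic}
\det\big(P_{e_{i-1}}(\zeta_j)\big)_{1\le i,j\le r}\ne0,\qquad r=1,\dots,d.
\end{equation}
Almost every basis will do. Indeed, each determinant is a non-zero polynomial in $(\zeta_1,\dots,\zeta_r)$, since the terms of its expansion are non-zero and have different multi-degrees.

Let $\chi$ be a $C^\infty$ function equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$, and real analytic with values in $(0,1)$ in between. Fix $x_0$ with $\|x_0\|=5$. For a $C^\infty$ function $\psi$ with values in $[0,1]$, define
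\begin{equation}\label{gpsi}
g_\psi(x)=\frac1Z\Big\{\chi(x)\sum_{j=1}^de^{\zeta_j\cdot x}+\chi(x-x_0)\big(H-\psi(x-x_0)\big)\Big\}.
\end{equation}
Here $H\ge2$ is a fixed upper bound for the first term in braces, and $Z$ makes the integral equal to $1$. Thus $g_\psi\le G:=H/Z$. Uniformly in $\psi$, the number $Z$ lies between two positive constants and $g_\psi\ge c$ on $\Ball(0,1)\cup\Ball(x_0,1)$.

The density of Theorem \ref{lower}(a) corresponds to $\psi(x)=e^{-1/\|x\|}$. The first term of \eqref{gpsi} makes the pilots vary in as many directions as possible. The second has a very flat top.

We say that $g_\psi$ has a \emph{$(\delta,\rho)$-step} if there are disjoint balls $\Ball(z_\pm,2\rho)\subset\Ball(x_0,1)$ such that
$$G-g_\psi\le\delta^2\ \text{ on }\Ball(z_+,2\rho),\qquad \delta\le G-g_\psi\le2\delta\ \text{ on }\Ball(z_-,2\rho).$$
Let $\sigma=(kh^d)^{-1/2}$ be the noise level of the pilots. The next three lemmas hold for $h\le h_0$, where $h_0\le1/16$ is a small constant. None of their constants depends on $\psi$.

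The first lemma says that a step is missed if it is small compared with the threshold or with the noise.

\begin{lem}\label{step}
There are $c_1,C_1>0$ with the following property. If $g_\psi$ has a $(\delta,\rho)$-step, $\delta\le c_1\rho^d$, $h\le\rho/2$ and $\epsilon+\sigma\ge C_1\delta$, then $R(g_\psi,h,\epsilon)\ge c\rho^{3d}\delta^2$.
\end{lem}

The second says that a small threshold and little noise make the neighbourhoods small, and hence the variance large.

\begin{lem}\label{volume}
Let $1\le r\le\min(M,d)$. There is $c_2\in(0,1]$ such that, if $(\epsilon+\sigma)^rh^{-s_r}\le v\le c_2$, then $R(g_\psi,h,\epsilon)\ge c\min\{1,1/(lv)\}$.
\end{lem}

The third says that using few pilots leaves a bias. Its proof applies to every estimator that depends on $x$ only through $\fk(x)$.

\begin{lem}\label{few}
Let $M<d$. There is $c_3\in(0,1]$ such that, for $k$ large enough, $\sigma\le c_3h^{e_M}$ implies $R(g_\psi,h,\epsilon)\ge ch^{2e_M}$ for all $\epsilon>0$.
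\end{lem}

\section{Final Remarks}

\begin{itemize}
\item[1)] With five Epanechnikov pilots and $k=l$, the best worst-case rates over smooth densities are $n^{-2/3}$ for $d=2$ and $n^{-3/5}$ for $d=4$, up to a logarithm. One pilot and two pilots, respectively, already give these exponents.
\item[2)] A gain in the worst-case rate requires oversmoothed pilots. If $h$ has the usual order $n^{-1/(d+4)}$, Lemma \ref{step} with $\delta=\sigma/C_1$ and $\rho=1/8$ gives a worst-case risk of at least $cn^{-4/(d+4)}$ for every $\epsilon$.
\item[3)] For a non-negative kernel, even or not, every even integer is among the $e_j$. Hence $b^*\le\beta_d<2\sqrt d$. Under A1--A3, only a signed kernel can pass this barrier.
\item[4)] Theorem \ref{lower} concerns particular densities and does not exclude faster rates at others. We have not treated the Gaussian kernel, bandwidth ratios that change with $n$, or parameters $h$ and $\epsilon$ selected from the same data. Nor have we determined the exact power of the logarithm when $b=b_\theta$.
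\end{itemize}

\section{Appendix}

Write $B(x)=B(\epsilon,x)$, $\bar{\mathbf f}=(\bar f_1,\dots,\bar f_M)=\E\fk$ and $\xi=\fk-\bar{\mathbf f}$. The set $B(x)$ is open and contains $x$, so it has positive measure. The functions $f$, $\fk$ and $\xi$ vanish outside $\Omega=\Ball(0,L+1)$, where we take $L=7$ for $g_\psi$. Hence either $B(x)\subset\Omega$ or $B(x)\supset\Omega^c$. Let $A(x)$ be the mean of $f$ over $B(x)$ in the first case, and $0$ in the second. Given $\mathcal D_k$, the numerator of $\fa(x)$ is binomial. So $\fa(x)$ has conditional mean $A(x)$, and
\begin{equation}\label{bv}
\E\big[(\fa(x)-f(x))^2\,\big|\,\mathcal D_k\big]=(A(x)-f(x))^2+\frac{A(x)\{1-P_X(B(x))\}}{l\,\mu(B(x))}.
\end{equation}

We also need that
\begin{equation}\label{vdm}
\det\big(t_m^{e_{j-1}}\big)_{1\le m,j\le r}\ne0\quad\text{for distinct }t_1,\dots,t_r\ge0,
\end{equation}
with $0^0=1$. By Descartes' rule of signs, a non-zero combination of $t^{e_0},\dots,t^{e_{r-1}}$ has at most $r-1$ positive roots, and at most $r-2$ if it vanishes at $0$. This proves \eqref{vdm}.

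\begin{lem}\label{noise}
We have $\E|\xi(x)|^2\le C\sigma^2$. If $\sigma\le1$ and $p\ge2$ is fixed, then $\E|\xi(x)|^p\le C\sigma^p$ and, for almost every $x$, $\E|\partial_i\xi(x)|^p\le C(\sigma/h)^p$. If $\sigma^2\log k\le1$ and $k$ is large, then $\E\|\xi\|_\infty^M\le C(\sigma\sqrt{\log k})^M$. The constants depend on $f$ only through $\sup f$ and $\Omega$.
\end{lem}

\noindent\textit{Proof of Lemma \ref{noise}}

Each coordinate of $\xi(x)$ is a sum of independent centred terms bounded by $C\sigma^2$, with total variance at most $C\sigma^2$. Bernstein's inequality gives
$$(\E|\xi(x)|^p)^{1/p}\le C(\sigma\sqrt p+\sigma^2p),\qquad p\ge2 .$$
The same holds for $h\,\partial_i\xi(x)$, because $\partial_iK$ exists almost everywhere and is bounded. Under the last hypothesis $h^{-d}\le k$, so $\xi$ has Lipschitz constant at most $Ch^{-d-1}\le Ck^2$. Apply the moment bound with $p=\log k$ at the $Ck^{3d}$ points of a grid of mesh $k^{-3}$ covering $\Omega$, and bound the maximum of the $p$-th powers by their sum. The discretization error is at most $C/k\le C\sigma$. \hfill$\square$

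\bigskip
\noindent\textit{Proof of Theorem \ref{upper}}

For both choices of $h$ we have $h\ge k^{-1/(2b+d)}$, and so $\sigma\le h^b=\epsilon$. By Taylor's formula, uniformly in $x$ and $f$,
$$\bar f_m(x)=\int K(u)f(x-a_mhu)\,du=\sum_{j:\,e_j<b}(a_mh)^{e_j}P_{e_j}(\partial)f(x)+O(h^b).$$
Only indices $j<M$ occur, since $b\le e_M$. By \eqref{vdm} the vectors $(a_m^{e_j})_{m\le M}$, $0\le j<M$, form a basis of $\R^M$. The coordinates $\alpha_j(x)$ of $\fk(x)$ in this basis are fixed linear functions of $\fk(x)$, and
\begin{equation}\label{coef}
|\alpha_0(x)-f(x)|\le C(h^b+|\xi(x)|),\qquad |\alpha_j(x)|\le C\big(h^{\min(e_j,b)}+\|\xi\|_\infty\big).
\end{equation}
Call a Borel set $S$ a \emph{cell} if $|\fk(x)-\fk(y)|<\epsilon$ for all $x,y\in S$. Then $S\subset B(x)$ for every $x\in S$, so
\begin{equation}\label{cell}
\int_S\frac{dx}{\mu(B(x))}\le1 .
\end{equation}

Consider the first term of \eqref{bv}. For $y\in B(x)$ we have $|\alpha_0(y)-\alpha_0(x)|\le C\epsilon$, and \eqref{coef} gives $|f(y)-f(x)|\le C(h^b+|\xi(x)|+|\xi(y)|)$. Therefore
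$$(A(x)-f(x))^2\le C\Big(h^{2b}+|\xi(x)|^2+\frac1{\mu(B(x))}\int_{B(x)}|\xi(y)|^2dy\Big).$$
This follows from Jensen's inequality if $B(x)\subset\Omega$, and by choosing $y\notin\Omega$ otherwise. For fixed $y$, the set $\{x:y\in B(x)\}=B(y)$ splits into $2^M$ cells, according to the signs of $f_m(x)-f_m(y)$. By Fubini's theorem, \eqref{cell} and Lemma \ref{noise},
$$\E\int(A-f)^2f\le Ch^{2b}+C(1+2^M)\int_\Omega\E|\xi|^2\le Ch^{2b}.$$

For the second term, partition the space of coordinates $(\alpha_0,\dots,\alpha_{M-1})$ into cubes of side $c\epsilon$, with $c$ so small that their preimages are cells. By \eqref{coef}, the number of non-empty preimages is at most
$$C\prod_{j<M}\Big(1+\frac{h^{\min(e_j,b)}+\|\xi\|_\infty}\epsilon\Big)\le Ch^{-\phi(b)}\Big(1+\frac{\|\xi\|_\infty}\epsilon\Big)^M .$$
Since $A$ and $f$ are bounded by $L$, \eqref{cell} and Lemma \ref{noise} yield
$$R(f,h,\epsilon)\le Ch^{2b}\Big\{1+\frac{(1+\sigma\sqrt{\log k}/\epsilon)^M}{l\,h^{2b+\phi(b)}}\Big\}.$$
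We have $l\,h^{2b+\phi(b)}\ge k^\gamma$ with $\gamma=\theta-(2b+\phi(b))/(2b+d)$. By \eqref{btheta}, $\gamma\ge0$, and $\gamma>0$ if $b<b_\theta$. For the first choice of $h$ we have $\sigma\sqrt{\log k}=\epsilon$. For the second, $\sigma=\epsilon$ and $k^\gamma$ absorbs the logarithm. In both cases the expression in braces is bounded. \hfill$\square$

\bigskip
In the next three proofs the density is $g=g_\psi$, and $q(x)=\E(\fa(x)-g(x))^2$. For $x\in\Ball(0,1)\cup\Ball(x_0,1)$ and $0<v\le1/(2G)$,
\begin{equation}\label{small}
q(x)\ge c\min\{1,1/(lv)\}\ \Pb\big(\mu(B(x)\cap\Omega)\le v\big).
\end{equation}
To see this, work on the event in \eqref{small}. If $A(x)\le g(x)/2$, the first term of \eqref{bv} is at least $c$. Otherwise $B(x)\subset\Omega$ and $P_X(B(x))\le1/2$, so the second term is at least $g(x)/(4lv)$.

\bigskip
\noindent\textit{Proof of Lemma \ref{step}}

We first choose a large constant $C_2\geq 1$, and then $C_1$. Taking $c_1$ small, we may assume $\delta\le\min(1/8,G)$. Fix $x\in\Ball(z_+,\rho)$.

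\emph{Case 1: $\sigma\ge C_2\delta$.} Let $x'=x+z_--z_+$. Let $\tau$ exchange $\Ball(x,h)$ and $\Ball(x',h)$ by translation and fix all other points. The sample $\tau(X_1),\dots,\tau(X_k)$ has density $g\circ\tau$. The Kullback--Leibler divergence of its law from that of $\mathcal D_k$ is at most
$$k\int_{\{g>0\}}\frac{(g\circ\tau-g)^2}g\le Ckh^d\delta^2\le C/C_2^2 .$$
By Pinsker's inequality we can fix $C_2$ so that the two laws are within $1/2$ in total variation.

Let $\fk'$ and $B'(\cdot)$ be computed from the exchanged sample, and let $A'(x')$ be the mean of $g$ over $B'(x')$, or $0$ if this set has infinite measure. Thus $A'(x')$ is the same function of the exchanged sample as $A(x')$ is of $\mathcal D_k$. Put $U=\Ball(x,2h)\cup\Ball(x',2h)$. Because $K$ vanishes outside $\Ball(0,1)$, we have $\fk'(x')=\fk(x)$, and $\fk'=\fk$ outside $U$. Hence
$$B'(x')\,\triangle\,B(x)\subset U .$$
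Consider the events
$$F_1=\{|A(x)-G|>\delta/4\},\quad F_2=\{\mu(B(x))\le10\mu(U)\},$$
$$F_3=\{A(x')\ge g(x')+\delta/2\}.$$
Suppose that neither $F_1$ nor $F_2$ occurs. Then $A(x)>0$, so $\mu(B(x))<\infty$ and $\int_{B(x)}(g-A(x))=0$. Moreover $|g-A(x)|\le9\delta/4$ on $U$, and $\mu(B'(x'))\ge9\mu(U)$. It follows that
$$|A'(x')-A(x)|=\frac{\big|\int_{B'(x')}(g-A(x))\big|}{\mu(B'(x'))}\le\frac{(9\delta/4)\mu(U)}{9\mu(U)}=\frac\delta4,$$
and so $A'(x')\ge G-\delta/2\ge g(x')+\delta/2$. The bound on the total variation now gives $\Pb(F_3)\ge1-\Pb(F_1)-\Pb(F_2)-1/2$. One of the three events therefore has probability at least $1/6$.

If it is $F_3$, then $q(x')\ge c\delta^2$ by \eqref{bv}. If it is $F_1$, then $q(x)\ge c\delta^2$, because $|A(x)-g(x)|\ge\delta/4-\delta^2\ge\delta/8$ on $F_1$. If it is $F_2$, we apply \eqref{small} with $v=10\mu(U)$, which is allowed when $h_0$ is small. Since $l\le k$, this gives $q(x)\ge c\min(1,\sigma^2)\ge c\delta^2$. In all cases $q(x)+q(x')\ge c\delta^2$. Integrating over $x\in\Ball(z_+,\rho)$ gives $R(g,h,\epsilon)\ge c\rho^d\delta^2$, which suffices because $\rho\le1$.

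\emph{Case 2: $\sigma<C_2\delta$.} Now $\epsilon\ge(C_1-C_2)\delta$. Let $S=\Ball(z_-,\rho)$. For $y\in S$ we have $|\bar{\mathbf f}(x)-\bar{\mathbf f}(y)|\le2\delta\int|K|$, and so $\E|\fk(x)-\fk(y)|\le C\delta$ by Lemma \ref{noise}. By Markov's inequality we can fix $C_1$ so that $\Pb(y\in B(x))\ge1/2$ for all $y\in S$. Since $g\le G$ everywhere and $g\le G-\delta$ on $S$,
$$G-A(x)\ge\delta\,\frac{\mu(B(x)\cap S)}{\mu(\Omega)} .$$
This also holds when $B(x)\not\subset\Omega$, because then $A(x)=0$. Taking expectations,
$$g(x)-\E\fa(x)\ge\frac{\delta\mu(S)}{2\mu(\Omega)}-\delta^2\ge c\rho^d\delta$$
if $c_1$ is small. Squaring and integrating over $x\in\Ball(z_+,\rho)$ completes the proof. \hfill$\square$

\bigskip
For the other two lemmas we use the first term of \eqref{gpsi}. Put $a_0=0$ and, for $0\le m\le M$ and $1\le j\le d$,
$$\lambda_{mj}=\int e^{-a_mh\,u\cdot\zeta_j}K(u)\,du=\sum_{i\ge0}h^{e_i}a_m^{e_i}P_{e_i}(\zeta_j).$$
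In particular $\lambda_{0j}=1$. An $r\times r$ minor of $(\lambda_{mj})$ is an entire function of $h$. By the Cauchy--Binet formula it equals
$$h^{s_r}\big\{\det(a_m^{e_i})\det(P_{e_i}(\zeta_j))+O(h)\big\},$$
where $0\le i<r$ and $m,j$ run over the selected rows and columns. By \eqref{generic} and \eqref{vdm}, the following holds for $h\le h_0$ if $h_0$ is small.
\begin{itemize}
\item[(D)] Every $r\times r$ minor of $(\lambda_{mj})$ is at most $Ch^{s_r}$ in absolute value. Those that use the first $r$ columns are at least $ch^{s_r}$ in absolute value.
\end{itemize}
The map $x\mapsto y=(e^{\zeta_j\cdot x})_{j\le d}$ is a diffeomorphism onto $(0,\infty)^d$. Fix $\kappa\in(0,1/3)$ so that the preimage $Q$ of $Y=[1-3\kappa,1+3\kappa]^d$ lies in $\Ball(0,1/2)$. For $x\in Q$,
\begin{equation}\label{linear}
Zg(x)=\sum_jy_j,\qquad Z\bar f_m(x)=\sum_j\lambda_{mj}y_j .
\end{equation}
The map and its inverse have bounded derivatives on $Q$ and $Y$, so passing from $x$ to $y$ affects only constants.

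\bigskip
\noindent\textit{Proof of Lemma \ref{volume}}

Let $\Delta=\epsilon+\sigma$. The hypothesis implies $\Delta\le1$. If $x'\in B(x)$, then $|\bar{\mathbf f}(x)-\bar{\mathbf f}(x')|\le\epsilon+|\xi(x)|+|\xi(x')|$. By Markov's inequality and Lemma \ref{noise} with $p=r+1$,
$$\Pb(x'\in B(x))\le C\Big(1+\frac{|\bar{\mathbf f}(x)-\bar{\mathbf f}(x')|}\Delta\Big)^{-r-1}.$$
Fix $x'$ and integrate over $x\in Q$ in the coordinates $y$. For fixed $y_{r+1},\dots,y_d$, replace $(y_1,\dots,y_r)$ by $w=(\bar f_m(x)-\bar f_m(x'))_{m\le r}$. By \eqref{linear} and (D), this change of variables is affine, with determinant at least $ch^{s_r}$ in absolute value. Hence
$$\int_Q\Pb(x'\in B(x))\,dx\le Ch^{-s_r}\int_{\R^r}(1+|w|/\Delta)^{-r-1}dw\le C\Delta^rh^{-s_r}\le Cv .$$
Integrating over $x'\in\Omega$ gives $\int_Q\E\mu(B(x)\cap\Omega)\,dx\le Cv$. By Markov's inequality there is a constant $C'$ such that
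$$\int_Q\Pb\big(\mu(B(x)\cap\Omega)\le C'v\big)\,dx\ge\mu(Q)/2 .$$
Choose $c_2$ so that $C'c_2\le1/(2G)$, and apply \eqref{small}. \hfill$\square$

\bigskip
\noindent\textit{Proof of Lemma \ref{few}}

Until the last line we use only $\sigma\le h^{e_M}$, so the constants do not depend on $c_3$. Write $y=\one+(u,t,z)$ with $u\in\R^M$, $t\in\R$ and $z\in\R^{d-M-1}$, the last being absent if $d=M+1$. Put
$$\Gamma=(\lambda_{mj})_{1\le m,j\le M},\qquad p=\Gamma^{-1}(\lambda_{m,M+1})_{1\le m\le M},\qquad\omega=1-\one^\top p .$$
By Cramer's rule, the entries of $p$ and of $\one^\top\Gamma^{-1}$ are, up to sign, $M\times M$ minors of $(\lambda_{mj})$ divided by $\det\Gamma$. By the Schur complement formula, $\pm\omega\det\Gamma$ is the minor with rows $0,\dots,M$ and columns $1,\dots,M+1$. Together with the cofactor formula for $\Gamma^{-1}$, property (D) gives
\begin{equation}\label{cramer}
|p|\le C,\qquad|\one^\top\Gamma^{-1}|\le C,\qquad\|\Gamma^{-1}\|\le Ch^{-e_{M-1}},\qquad|\omega|\ge ch^{e_M}.
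\end{equation}

Let $\nu=Z\Gamma^{-1}\xi$ and $W=u+tp+\nu$. By \eqref{linear}, $Z\Gamma^{-1}\fk$ equals $W$ plus a function of $z$ alone, and
$$Zg=\one^\top W+\omega t-\one^\top\nu+d+\one^\top z .$$
Given the data, $\fa(x)$ is a Borel function of $\fk(x)$. So there is a Borel function $\Psi$, depending on the data, such that on $Y$
\begin{equation}\label{error}
Z(\fa-g)=\Psi(W,z)-\omega t+\one^\top\nu .
\end{equation}
We show that $\Psi(W,z)$ cannot follow $\omega t$.

The inequality $\sigma\le h^{e_M}$ means that $h\ge h_1:=k^{-1/(2e_M+d)}$. Since $\sigma h^{-e_{M-1}}$ decreases in $h$, we get $\sigma\le\sigma h^{-e_{M-1}}\le h_1^{e_M-e_{M-1}}\le h_1$. By Lemma \ref{noise} and \eqref{cramer}, $\E\|\nu\|_\infty\le Ch_1\sqrt{\log k}\to0$. Thus the event $F_0=\{\|\nu\|_\infty\le\kappa\}$ has probability at least $1/2$ for $k$ large.

Fix a constant $t_0\in(0,\kappa]$ with $t_0|p|\le\kappa$, and let $V=[-\kappa,\kappa]^M$. On $F_0$, for $w\in V$, $|t|\le t_0$ and any $z$, the continuous map $u\mapsto w-tp-\nu(u,t,z)$ sends $[-3\kappa,3\kappa]^M$ into itself. By Brouwer's theorem it has a fixed point. Hence the image of $u\mapsto W(u,t,z)$ contains $V$.

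Define
$$V_{t,z}=\{w\in V:|\Psi(w,z)-\omega t|\ge|\omega|t_0/2\},$$
$$N=\{y\in Y:|\Psi(W,z)-\omega t|\ge|\omega|t_0/2\},$$
and let $J=\det(\partial_uW)$. The map $u\mapsto W$ is Lipschitz. By the area formula (Theorem 3.2.3 of \cite{fed}), the integral of $|J|$ over a measurable set of values of $u$ is at least the measure of its image. So, on $F_0$,
$$\int\ind_N\,|J|\,du\ge\mu(V_{t,z}),\qquad|t|\le t_0 .$$
For $0\le t\le t_0$, the triangle inequality gives $V_{t,z}\cup V_{t-t_0,z}=V$. Integrating in $t$ and $z$, we obtain $\int_N|J|\,dy\ge c$ on $F_0$.

On the other hand $\partial_uW=I+\partial_u\nu$. By Lemma \ref{noise} and \eqref{cramer}, at almost every $y$ the entries of $\partial_u\nu$ have $L^{2M}$ norm at most $C\sigma h^{-1-e_{M-1}}\le C$, because $e_M\ge e_{M-1}+1$. Hence $\E\int_YJ^2dy\le C$. By the Cauchy--Schwarz inequality,
$$c\le\Big(\E\int_N|J|\,dy\Big)^2\le C\,\E\mu(N).$$
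Finally, $|\one^\top\nu|\le C|\xi|$ by \eqref{cramer}. From \eqref{error} and Minkowski's inequality,
$$\Big(\E\int_YZ^2(\fa-g)^2dy\Big)^{1/2}\ge\frac{|\omega|t_0}2\big(\E\mu(N)\big)^{1/2}-C\sigma\ge ch^{e_M}-C\sigma .$$
The lemma follows by taking $c_3$ small. \hfill$\square$

\bigskip
\noindent\textit{Proof of Theorem \ref{lower}}

Write $b=b^*$, $h_*=k^{-1/(2b+d)}$ and $\delta_*=h_*^b$, so that $\sigma\le\delta_*$ if and only if $h\ge h_*$. Set $c_3=1$ if $M\ge d$, and let $\delta=c_3\delta_*/C_1$. We first exhibit the steps.

For (a), take $g=g_\psi$ with $\psi(x)=e^{-1/\|x\|}$ and $\psi(0)=0$. Up to a null set, $\{g>0\}$ is a finite union of connected open sets on each of which $g$ is analytic and not constant. Hence $P_X(g=a)=0$ for all $a$. For $k$ large we have $G-g\le\delta^2$ when $\|x-x_0\|\le1/\log(1/(Z\delta^2))$, and $\delta\le G-g\le2\delta$ when
$$\frac1{\log(1/(Z\delta))}\le\|x-x_0\|\le\frac1{\log(1/(2Z\delta))}.$$
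Since $\delta$ is a constant times a negative power of $k$, the density $g$ has a $(\delta,\rho)$-step with $\rho=c(\log k)^{-2}$. For $k$ large, $\delta\le c_1\rho^d$ and $(\log k)^{-3}\le\min(h_0,\rho/2)$.

For (b), take $g_k=g_\psi$ with $\psi(x)=t_k\chi(4x)$, where $t_k\in[0,1]$ is chosen so that $t_k/Z=\delta$. This is possible for $k$ large, by continuity. The derivatives of $g_k$ of each order are bounded uniformly in $k$. It has a $(\delta,1/8)$-step, with $z_-=x_0$ and $\|z_+-x_0\|=3/4$.

In both cases it remains to prove $R\ge c\rho^{3d}\delta_*^2$. If $\epsilon+\sigma\ge c_3\delta_*$, this is Lemma \ref{step}. Suppose then that $\epsilon+\sigma<c_3\delta_*$, which implies $h\ge h_*$.

If $b=e_M<b_\theta$, then $M\le e_M<d$ and $\sigma\le c_3h_*^{e_M}\le c_3h^{e_M}$. Lemma \ref{few} gives $R\ge ch^{2e_M}\ge c\delta_*^2$.

If $b=b_\theta\le e_M$, let $r$ be the number of indices $j$ with $e_j<b$. Then $1\le r\le M$, and $r\le d$ because $r-1\le e_{r-1}<b\le d$. Moreover,
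$$(\epsilon+\sigma)^rh^{-s_r}\le h_*^{rb-s_r}=h_*^{\phi(b)}=:v,$$
and $v\to0$. By \eqref{btheta}, $l\le2k^\theta=2h_*^{-2b-\phi(b)}$, so $1/(lv)\ge\delta_*^2/2$. Lemma \ref{volume} gives $R\ge c\delta_*^2$. \hfill$\square$

\bigskip
\noindent\textit{Proof of Corollaries \ref{rate} and \ref{onedim}}

Since $k\le n\le2k$, the upper bound in Corollary \ref{rate} is Theorem \ref{upper}. The lower bound is \eqref{minimax} if $\beta\le b^*$, and Theorem \ref{lower}(b) otherwise. If $e_j=2j$, then $\phi(b)=\max_{r\ge1}\{rb-r(r-1)\}$ for $b>0$. So $\phi(b)\le d$ if and only if $b\le d/r+r-1$ for every integer $r\ge1$, and $b_\theta=\beta_d$ for $\theta=1$. The inequality $d/r+r\ge2\sqrt d$ gives $\beta_d\ge2\sqrt d-1$, and the choice $r=\lceil\sqrt d\,\rceil$ gives $\beta_d<2\sqrt d$.

For Corollary \ref{onedim}, note that $\phi(b)\ge b$, with equality if and only if $b\le e_1$. By \eqref{btheta},
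$$\frac{2b_\theta}{2b_\theta+d}\le\frac{2\theta}3,$$
with equality if and only if $b_\theta\le e_1$, that is, $\theta\le3e_1/(2e_1+d)$. In the case of equality $\min(\beta,b^*)=b_\theta$, and in every case $\min(\beta,b^*)\le b_\theta$. Since $l$ has the order of $n^\theta$, the claim follows. \hfill$\square$

\end{document}
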